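\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{{\cal A}}
\newcommand{\F}{{\cal F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent(Proof of #1).}

\begin{document}

\title{Maximizers in the Duality Theorem for\\ stochastic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the supremum in Mikami's Duality Theorem for the stochastic optimal transportation problem is attained by a Borel function when the cost satisfies a quadratic upper growth condition. The diffusion matrix may degenerate, and the marginals need not have densities. The quadratic threshold is sharp: for Brownian noise, attainment fails for every even, differentiable, convex, superlinear cost that is not $O(|u|^2)$. For costs that grow like $|u|^r$ with any $r>1$, we show that a maximizer nevertheless exists as a solution of the Hamilton--Jacobi--Bellman equation on the open time interval. The proof rests on a Harnack inequality for value functions, obtained by coupling two processes that run at different speeds. When the diffusion is nondegenerate and the cost is differentiable and strictly convex, this solution is classical and unique up to a constant, and its gradient determines the unique optimal process.
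\end{abstract}

\section{Introduction}

A stochastic optimal transportation problem (SOTP) asks for the cheapest drift that steers a diffusion from one given distribution to another.

The oldest example is Schr\"odinger's problem, in which the noise is a Brownian motion $W$ and the cost of a drift $u$ is $|u|^2/2$. The optimal drift is the gradient of
\[
\varphi(t,x)=\log E[\exp f(x+W(1-t))],
\]
where $f$ is obtained from the Schr\"odinger system (see \cite{Fo,Ja,RT}). This $f$ also solves the dual problem. We ask whether such a function exists for other costs and other diffusions.

Let $\sigma$ be a $d\times d$ matrix-valued function on $[0,1]\times\R^d$, let $a:=\sigma\sigma^*$, and let $L:[0,1]\times\R^d\times\R^d\to[0,\infty)$. The following assumptions, which are those of \cite{M}, are in force throughout the paper.

\medskip
\noindent (A.0). The entries of $\sigma$ belong to $C^1_b([0,1]\times\R^d)$.

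\noindent (A.1). $L(t,x;u)$ is continuous, and is convex in $u$.

\noindent (A.2). $\inf_{t,x}L(t,x;u)/|u|\to\infty$ as $|u|\to\infty$.

\noindent (A.3). $\partial_tL$ and $D_xL$ are bounded when $u$ stays in a bounded set, and $L(t,x;u)\le C_L(1+L(t,y;u))$ for a constant $C_L$.
\medskip

For $0\le s<1$, we write $X\in\A_s$ if
\[
dX(t)=\beta_X(t)dt+\sigma(t,X(t))dW(t),\quad s\le t\le1,
\]
on some probability space with a filtration $(\F_t)$ satisfying the usual conditions. Here $W$ is an $(\F_t)$-Brownian motion, $X$ is adapted, $\beta_X$ is progressively measurable, and $E[\ell_X(s,1)]<\infty$, where
\[
\ell_X(s,t):=\int_s^tL(t',X(t');\beta_X(t'))dt',\qquad \ell_X:=\ell_X(0,1).
\]
For Borel probability measures $P_0,P_1$ on $\R^d$, let $\A(P_0,P_1)$ be the set of $X\in\A_0$ whose laws at $t=0,1$ are $P_0,P_1$.

\begin{definition}[The SOTP and its dual]
Set
\[
V(P_0,P_1):=\inf\{E[\ell_X]\,|\,X\in\A(P_0,P_1)\}.
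\]
For a Borel function $f:\R^d\to[-\infty,\infty)$, set
\[
\varphi(t,x;f):=\sup E[f(X(1))-\ell_X(t,1)],
\]
where $X\in\A_t$, $X(t)=x$, and $E[f^-(X(1))]<\infty$. As usual, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. We call $f$ admissible if $f\in L^1(P_1)$ and $\varphi(0,\cdot;f)\in L^1(P_0)$, and then put
\[
{\cal D}(f):=\int f\,dP_1-\int\varphi(0,x;f)P_0(dx).
\]
\end{definition}

If $Y\in\A_0$, then for almost every $x$ the regular conditional law of $(Y,\int\beta_Ydt,W)$ given $Y(0)=x$ defines an element of $\A_0$ that starts from $x$. Hence
\begin{equation}\label{weak}
E[f(Y(1))-\ell_Y|Y(0)=x]\le\varphi(0,x;f)
\end{equation}
for almost every $x$ at which $f^-(Y(1))$ is conditionally integrable. In particular, ${\cal D}(f)\le V(P_0,P_1)$ for every admissible $f$.

Let $H(t,x;z):=\sup_u\{\langle z,u\rangle-L(t,x;u)\}$. Our starting point is the following result of T. Mikami.

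\begin{theorem}[see \cite{M}, Theorem 3, Remark 6, Proposition 1]\label{known}
For any $P_0,P_1$,
\begin{equation}\label{dual}
V(P_0,P_1)=\sup\{{\cal D}(f)\,|\,f\in C_b^\infty(\R^d)\},
\end{equation}
and $V(P_0,P_1)$ has a minimizer if it is finite. For $f\in C_b^\infty(\R^d)$, the function $\varphi(\cdot,\cdot;f)$ is a bounded continuous viscosity solution, with terminal value $f$, of
\begin{equation}\label{hjb}
\partial_t\varphi+\tfrac12\langle a,D_x^2\varphi\rangle+H(t,x;D_x\varphi)=0.
\end{equation}
\end{theorem}

\begin{remark}
In \cite{M} the drift is a functional of the path of $X$. This gives the same $V$ and $\varphi$. Indeed, by Jensen's inequality and the superposition principle, any process above has the same marginals as one with a feedback drift and no greater cost (see the proof of Proposition 1 in \cite{M}).
\end{remark}

Formula (\ref{dual}) goes back to Mikami and Thieullen \cite{MT}. Controlled diffusion matrices are treated in \cite{TT}, and jumps in \cite{HL}. Theorem \ref{known} provides no maximizer. Under further assumptions, Corollary 1 in \cite{M} describes the optimal drift as an almost everywhere limit along a subsequence of a maximizing sequence.

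Maximizers are known in some related settings. Dweik, Ghoussoub, Kim, and Palmer \cite{DGKP} treat a free end time under conditions on the densities of the marginals. Henry-Labord\`ere, Loeper, Mazhar, Pham, and Touzi \cite{HLMPT} treat a particular quadratic cost of drift and volatility. The closest general result is due to Beiglb\"ock, Pammer, Riess, and Schrott \cite{BPRS}. They prove dual attainment for weak optimal transport when the cost of moving a point to a measure satisfies a boundedness condition and a continuity condition. On the PDE side, the related planning problem was solved for nondegenerate diffusions and essentially quadratic Hamiltonians (see \cite{Po}, and section 4 of \cite{GMST}).

In section 2, we prove that the supremum in (\ref{dual}) is attained by a Borel function under one additional growth condition of quadratic type. We also prove that this fails for even, differentiable costs as soon as the growth is faster than quadratic.

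In section 3, we prove a Harnack inequality for $\varphi(\cdot,\cdot;f)$ with a constant independent of $f$.

In section 4, we use it to construct, for costs of any power growth, a maximizer that solves (\ref{hjb}) on $(0,1)\times\R^d$. Only the last theorem of that section needs $a$ to be nondegenerate. The SOTP with a prescribed flow of marginals, also studied in \cite{M}, is not considered here.

\section{Maximizers and the quadratic threshold}

In this section, we determine when the dual problem is solved by a function of the terminal point. We use the following assumption.

\medskip
\noindent (B.1). There exists $K$ such that $L(t,x;u+v)\le K(1+L(t,x;u)+|v|^2)$ for all $t,x,u,v$.
\medskip

By convexity, (B.1) holds if $L(t,x;u)\le C(1+|u|^2)$ and $L(t,x;2u)\le C(1+L(t,x;u))$. Examples are $|u|^r$ with $1<r\le2$, $\sum_i|u_i|^{r_i}$ with $1<r_i\le 2$, and $|u|\log(1+|u|)$. Let $T_N(s):=\max(-N,\min(s,N))$.

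\begin{theorem}[Duality Theorem with a maximizer]\label{att}
Suppose that (B.1) holds and that $V(P_0,P_1)<\infty$. Then there exists a Borel function $f:\R^d\to[-\infty,\infty)$ with the following properties.

\noindent (i) $f$ is finite $P_1$-a.e., $\varphi(0,\cdot;f)$ agrees $P_0$-a.e. with a finite Borel function, and
\begin{equation}\label{trunc}
V(P_0,P_1)=\lim_{N\to\infty}\left\{\int T_N(f)dP_1-\int T_N(\varphi(0,x;f))P_0(dx)\right\}.
\end{equation}
(ii) $Y\in\A(P_0,P_1)$ is a minimizer if and only if
\[
E[f(Y(1))-\ell_Y|Y(0)=x]=\varphi(0,x;f),\quad P_0(dx)\hbox{-a.e.}
\]
(iii) If $P_0$ has a finite second moment, then $f$ is admissible and ${\cal D}(f)=V(P_0,P_1)$.
\end{theorem}

\begin{theorem}[Nonexistence of a maximizer]\label{non}
Suppose that $\sigma$ is the identity, that $L=L(u)$ is even and differentiable, and that $\limsup_{|u|\to\infty}L(u)/|u|^2=\infty$. Let $P_0=\delta_0$. Then there exists $P_1$ such that $V(P_0,P_1)<\infty$ and ${\cal D}(f)<V(P_0,P_1)$ for every admissible $f$.
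\end{theorem}

The two theorems immediately give a criterion.

\begin{corollary}
Suppose that $\sigma$ is the identity and that $L=L(u)$ is even, differentiable, and satisfies $L(2u)\le C(1+L(u))$. Then the following are equivalent.

\noindent (a) An admissible $f$ with ${\cal D}(f)=V(P_0,P_1)$ exists whenever $P_0$ has a finite second moment and $V(P_0,P_1)<\infty$.

\noindent (b) $L(u)=O(|u|^2)$ as $|u|\to\infty$.
\end{corollary}

\begin{remark}
The proof of Theorem \ref{att} follows the scheme of \cite{BPRS}: uniform integrability, Koml\'os' theorem, and restriction to sets on which the approximations are bounded below. The estimates (\ref{ui}), (\ref{osc}), and (\ref{cont}) take the place of their abstract hypotheses and require no moments. The truncation in (\ref{trunc}) is borrowed from \cite{BS}.
\end{remark}

We need the following form of F\"ollmer's entropy estimate \cite{Fo}. We write $E_A$ for the expectation under $P(\cdot|A)$.

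\begin{lemma}\label{cond}
Suppose that (B.1) holds. Let $Y\in\A_0$ and $A\in\F_1$ with $P(A)>0$. Under $P(\cdot|A)$, $Y$ belongs to $\A_0$, and its cost $\ell_Y^A$ satisfies
\begin{equation}\label{condcost}
E_A[\ell^A_Y]\le E_A[\ell_Y]+K\ve(1+E_A[\ell_Y])+\frac C\ve\log\frac1{P(A)},\quad0<\ve\le1,
\end{equation}
where $C$ depends only on $K$ and $\sigma$.
\end{lemma}

We now prove Lemma \ref{cond} and Theorems \ref{att} and \ref{non}.

\pf{Lemma \ref{cond}}
By Girsanov's theorem for absolutely continuous measures, there is a progressively measurable $v$ such that $W-\int v\,dt$ is a Brownian motion under $P(\cdot|A)$. The new drift is $\beta_Y+\sigma v$. For $v_n:=v1_{\{|v|\le n\}}$, put $S_n:=\int_0^1\langle v_n,dW\rangle-\frac12\int_0^1|v_n|^2dt$. Since $E[e^{S_n}]=1$, Jensen's inequality gives
\[
\frac12E_A\left[\int_0^1|v_n|^2dt\right]=E_A[S_n]\le\log E_A[e^{S_n}]\le\log\frac1{P(A)}.
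\]
The same bound then holds for $v$. Writing $u+w=(1-\ve)u+\ve(u+w/\ve)$, we get from convexity and (B.1)
\[
L(t,x;u+w)\le L(t,x;u)+K\ve(1+L(t,x;u))+K|w|^2/\ve.
\]
Take $u=\beta_Y$ and $w=\sigma v$. $\Box$

\pf{Theorem \ref{att}}
Write $V:=V(P_0,P_1)$. Take a minimizer $X$ and $f_n\in C_b^\infty(\R^d)$ with ${\cal D}(f_n)\to V$. Put $g_n:=\varphi(0,\cdot;f_n)$.

{\it Step 1.} Let $Y\in\A(P_0,P_1)$ and $F_n^Y:=f_n(Y(1))-g_n(Y(0))$. Apply (\ref{weak}) under $P(\cdot|A)$, and (\ref{condcost}) with $\ve=1$:
\begin{equation}\label{ui}
E[F_n^Y;A]\le CE[1+\ell_Y;A]+CP(A)\log\frac1{P(A)}.
\end{equation}
The right-hand side is bounded, does not depend on $n$, and tends to $0$ with $P(A)$. Replacing $A$ by $A\cap\{F_n^Y>0\}$, we see that $\{(F_n^Y)^+\}_n$ is uniformly integrable. Since $E[F_n^Y]\to V$, the sequence $\{F_n^Y\}_n$ is bounded in $L^1$.

{\it Step 2.} Let $E^x$ be the conditional expectation given $X(0)=x$, and set
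\[
c(x):=E^x[\ell_X],\qquad d_n(x):=g_n(x)-E^x[f_n(X(1))]+c(x)\ge0.
\]
Then $c\in L^1(P_0)$ and $\int d_ndP_0=V-{\cal D}(f_n)\to0$. Passing to a subsequence, we have $d_n\to0$, $P_0$-a.e.

Under the conditional law given $X(0)=x$, and for any $y\in\R^d$, solve
\[
d\xi=\frac{\sigma(t,X+(1-t)\xi)-\sigma(t,X)}{1-t}dW,\qquad\xi(0)=y-x.
\]
The coefficient is uniformly Lipschitz in $\xi$ and vanishes at $\xi=0$. Hence $E^x[\sup_t|\xi(t)|^2]\le C|x-y|^2$. The process $X+(1-t)\xi$ starts from $y$, ends at $X(1)$, and solves the controlled equation with drift $\beta_X-\xi$. By (A.3) and (B.1), its expected cost is at most $C(1+c(x)+|x-y|^2)$. Using it as a competitor for $g_n(y)$, we obtain, for $P_0$-a.e. $x$ and all $y$,
\begin{equation}\label{osc}
g_n(x)-g_n(y)\le d_n(x)+C(1+c(x)+|x-y|^2).
\end{equation}
Fix such a point $x=x_0$ with $c(x_0)<\infty$ and $d_n(x_0)\to0$. Add a constant to $f_n$ so that $g_n(x_0)=0$. Using (\ref{osc}) with $x_0$ in each of the two positions gives
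\begin{equation}\label{gb}
|g_n(x)|\le d_n(x)+C(1+c(x)+|x|^2),\quad P_0\hbox{-a.e.}
\end{equation}

Koml\'os' theorem \cite{Ko} states that an $L^1$-bounded sequence has a subsequence, all of whose further subsequences converge a.e. in the Ces\`aro sense to an integrable limit. Apply it to $g_n(x)/(1+|x|^2)$ and to $F_n^X$. Along a subsequence, the Ces\`aro means $\bar g_n$ and $\bar f_n$ have finite limits $P_0$-a.e. and $P_1$-a.e., respectively. Let $f:=\lim\bar f_n$ where a finite limit exists, and $f:=-\infty$ elsewhere. Let $g:=\lim\bar g_n$ where a finite limit exists, and $g:=0$ elsewhere.

By Step 1 and Fatou's lemma, for every $Y\in\A(P_0,P_1)$,
\begin{equation}\label{fg}
f(Y(1))-g(Y(0))\in L^1,\qquad E[f(Y(1))-g(Y(0))]\ge V.
\end{equation}

{\it Step 3.} We show that $\varphi(0,x;f)\le g(x)$ whenever $\bar g_n(x)\to g(x)$. Let $Y\in\A_0$ with $Y(0)=x$ and $E[f^-(Y(1))]<\infty$. Then $f(Y(1))>-\infty$, so $\bar f_n(Y(1))\to f(Y(1))$ a.s. The events $A_j:=\{\inf_n\bar f_n(Y(1))\ge-j\}$ therefore increase to an event of probability one. By (\ref{condcost}),
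\begin{equation}\label{cont}
\limsup_{j\to\infty}E_{A_j}[\ell_Y^{A_j}]\le E[\ell_Y].
\end{equation}
The definition of $g_n$ and averaging give $E_{A_j}[\bar f_n(Y(1))-\ell_Y^{A_j}]\le\bar g_n(x)$. Let $n\to\infty$ by Fatou's lemma, and then $j\to\infty$ by monotone convergence for $f^\pm$ and (\ref{cont}). We get $E[f(Y(1))-\ell_Y]\le g(x)$, as required.

{\it Step 4.} For $Y\in\A(P_0,P_1)$, (\ref{weak}), (\ref{fg}), and Step 3 give
\begin{equation}\label{chain}
E[f(Y(1))-\ell_Y|Y(0)=x]\le\varphi(0,x;f)\le g(x),\quad P_0\hbox{-a.e.}
\end{equation}
For $Y=X$, the right side minus the left side has integral at most $0$ by (\ref{fg}). Hence $g=\varphi(0,\cdot;f)$, $P_0$-a.e., and $E[f(X(1))-g(X(0))]=V$.

Since $T_N$ is $1$-Lipschitz, dominated convergence gives, for every $Y\in\A(P_0,P_1)$,
\[
E[f(Y(1))-g(Y(0))]=\lim_{N\to\infty}\left\{\int T_N(f)dP_1-\int T_N(g)dP_0\right\}.
\]
The right side does not depend on $Y$, so it equals $V$. This is (i). It follows that the difference of the two ends of (\ref{chain}) has integral $E[\ell_Y]-V$, which gives (ii).

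Finally, $|g(x)|\le C(1+c(x)+|x|^2)$ a.e. by (\ref{gb}). If $P_0$ has a finite second moment, then $g\in L^1(P_0)$, and $f\in L^1(P_1)$ by (\ref{fg}). This proves (iii). $\Box$

\pf{Theorem \ref{non}}
We choose $P_1$ so that the role of $f$ is played by a divergent lacunary series.

{\it Step 1: the measure $P_1$.} No bound $H(z)\ge c|z|^2-C$ with $c>0$ can hold, since it would imply $L(u)=O(|u|^2)$. Put $\ve_j:=2^{-j-2}$, $j\ge1$. We can thus find arbitrarily large $z_j$ with $H(z_j)\le\ve_j^2|z_j|^2$. Set $k_j:=\ve_jz_j$ and $\lambda_j:=|k_j|$, and choose the $z_j$ so that $\lambda_1\ge2$ and $\lambda_{j+1}\ge2^j\lambda_j$. Since $L$ is even, Young's inequality gives
\begin{equation}\label{young}
|\langle u,k_j\rangle|\le\ve_j(L(u)+\lambda_j^2),\quad u\in\R^d.
\end{equation}

Let $Y\in\A_0$ with $Y(0)=0$, let $0<T\le1$, and let $m\in\{1,2\}$. The function $e^{-m^2\lambda_j^2(T-t)/2}\cos\langle mk_j,x\rangle$ solves the backward heat equation. It\^o's formula and (\ref{young}) give
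\begin{equation}\label{four}
|E[\cos\langle mk_j,Y(T)\rangle]|\le e^{-\lambda_j^2T/2}+2\ve_j(E[\ell_Y]+1).
\end{equation}
Write $v(Q):=V(\delta_0,Q)$. By (\ref{four}), the series
\[
\Lambda(Q):=\sum_{j\ge1}\int\cos\langle k_j,x\rangle Q(dx)
\]
converges uniformly on each set $\{v\le c\}$, and $|\Lambda|\le C+v/2$. In particular, $\Lambda$ is weakly continuous on $\{v\le c\}$. This set is tight, because (A.2) bounds the first moments of its elements, and $v$ is lower semicontinuous by (\ref{dual}). Hence $v-\Lambda$ attains its minimum over $\{v<\infty\}$ at some $P_1$. Let $X$ be a minimizer of $V(\delta_0,P_1)$, and write $\beta:=\beta_X$.

For $t<1$, set
\[
U(t,x):=\sum_{j\ge1}e^{-\lambda_j^2(1-t)/2}\cos\langle k_j,x\rangle,\qquad p(t):=D_xU(t,X(t)).
\]
For $Y$ as above, put $B_Y:=\int_0^1\langle\beta_Y(t),D_xU(t,Y(t))\rangle dt$. By (\ref{young}), the absolute value of the $j$th term of the integrand has integral at most $\ve_j(\ell_Y+2)$. Thus $B_Y\in L^1$, and It\^o's formula, applied term by term, gives
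\begin{equation}\label{lam}
\Lambda(P^{Y(1)})=U(0,0)+E[B_Y].
\end{equation}

{\it Step 2: $\int_0^1|p|^2dt=\infty$ with positive probability.} The intervals $I_j:=[1-2\lambda_j^{-2},1-\lambda_j^{-2}]\subset[1/2,1)$ are disjoint. For $t\in I_j$,
\[
\sum_{i\ne j}\lambda_ie^{-\lambda_i^2(1-t)/2}\le\sum_{i<j}\lambda_i+\sum_{i>j}\frac{2\lambda_j^2}{\lambda_i}=o(\lambda_j).
\]
Therefore, uniformly on $I_j$ and in the sample point,
\[
|p(t)|/\lambda_j=e^{-\lambda_j^2(1-t)/2}|\sin\langle k_j,X(t)\rangle|+o(1).
\]
By (\ref{four}) with $m=2$, $E[\sin^2\langle k_j,X(t)\rangle]\to1/2$ uniformly for $t\ge1/2$. So the variables $\xi_j:=\int_{I_j}|p|^2dt$ are uniformly bounded, and $\liminf_jE[\xi_j]\ge e^{-2}/2$. By bounded convergence, $\xi_j$ cannot tend to $0$ almost surely. This proves the claim.

{\it Step 3: a maximizer would force $\int_0^1|p|^2dt<\infty$ a.s.} Suppose that $f$ is admissible and ${\cal D}(f)=V(\delta_0,P_1)$. Then $\varphi(0,0;f)=E[f(X(1))-\ell_X]$.

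Fix $n\ge2$. Let $\gamma$ be a progressively measurable process with $|\gamma|\le1$ that vanishes when $|\beta(t)|>n$ or $t>1-1/n$, and suppose that $M:=\int\langle\gamma,dW\rangle$ is bounded. For small $|\eta|$, let $P^\eta:=(1+\eta M(1))P$. Under $P^\eta$, the process $X$ has drift $\beta+\eta\gamma/(1+\eta M)$. Denote its terminal law by $Q^\eta$ and its expected cost by $c(\eta)$. The drift changes only where $|\beta|\le n$, and $L\in C^1$. Hence $c$ is finite near $0$ and differentiable at $0$.

Both $\int fdQ^\eta-c(\eta)$ and $\Lambda(Q^\eta)-c(\eta)$ are maximal at $\eta=0$. For the first this follows from the definition of $\varphi(0,0;f)$, and for the second from $c(\eta)\ge v(Q^\eta)$ and the choice of $P_1$. By (\ref{lam}),
\[
\Lambda(Q^\eta)=\Lambda(P_1)+\eta E[M(1)B_X]+\eta E\left[\int_0^1\langle\gamma,p\rangle dt\right].
\]
Equating the two resulting expressions for $c'(0)$, we obtain
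\begin{equation}\label{euler}
E[M(1)(f(X(1))-B_X)]=E\left[\int_0^1\langle\gamma,p\rangle dt\right].
\end{equation}

Let $N(t):=E[f(X(1))-B_X|\F_t]$, and let $N^c$ be its continuous local martingale part. By the Kunita--Watanabe decomposition, $d[N^c,W]=\zeta\,dt$ with $\int_0^1|\zeta|^2dt<\infty$ a.s. Take
\[
\gamma_0:=1_{\{|\beta|\le n\}}\frac{\zeta-p}{1+|\zeta-p|},\qquad\gamma:=\gamma_01_{[0,\tau]},
\]
where $\tau$ is the minimum of $1-1/n$ and the first time at which $|\int_0^t\langle\gamma_0,dW\rangle|+\int_0^t|\zeta|^2ds$ reaches an integer $i$. The local martingale $MN-\int\langle\gamma,\zeta\rangle dt$ is of class (D), so the left side of (\ref{euler}) equals $E[\int_0^1\langle\gamma,\zeta\rangle dt]$. Hence
\[
E\left[\int_0^\tau1_{\{|\beta|\le n\}}\frac{|\zeta-p|^2}{1+|\zeta-p|}dt\right]=0.
\]
Let $i\to\infty$ and then $n\to\infty$. We get $p=\zeta$ a.e., which contradicts Step 2. $\Box$

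\section{A Harnack inequality for the value function}

In this section, we compare the values of $\varphi(\cdot,\cdot;f)$ at different times, uniformly in $f$. In place of (B.1), we assume the following for the rest of the paper.

\medskip
\noindent (B.2). There exist $r>1$ and $K\ge1$ such that, for all arguments,
\begin{gather*}
K^{-1}|u|^r-K\le L(t,x;u)\le K(1+|u|^r),\\
|L(t,x;u)-L(s,y;u)|\le K(|t-s|+|x-y|)(1+|u|^r).
\end{gather*}

Let $q:=r/(r-1)$. Any $u$ that attains the supremum defining $H(t,x;z)$ satisfies $|u|^r\le C(1+|z|^q)$. It follows that, for some $K_1\ge1$,
\begin{gather}
K_1^{-1}|z|^q-K_1\le H(t,x;z)\le K_1(1+|z|^q),\label{H1}\\
|H(t,x;z)-H(s,y;z)|\le K_1(|t-s|+|x-y|)(1+|z|^q).\label{H2}
\end{gather}
Convexity and the growth of $L$ also give
\begin{equation}\label{Lu}
|L(t,x;u+v)-L(t,x;u)|\le C(1+|u|+|v|)^{r-1}|v|.
\end{equation}
In this section, $C$ depends only on $d,r,K$, and $\sigma$.

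\begin{theorem}[Harnack inequality]\label{har}
For every Borel function $f:\R^d\to[-\infty,\infty)$, all $0\le s<t<1$, and all $x,y\in\R^d$,
\begin{equation}\label{harnack}
\varphi(t,x;f)\le\varphi(s,y;f)+C\left\{\frac{t-s}{(1-t)^{r/2}}+\frac{|x-y|^r}{(t-s)^{r-1}}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
For Schr\"odinger's problem, (\ref{harnack}) is a form of the Li--Yau inequality \cite{LY}. Chabi and Souplet \cite{CS} proved a local inequality of this kind for $\partial_tv=\Delta v+|Dv|^q$ with $q>2$, that is, $r<2$. They note that their estimate, whose time singularity has order one, fails for $q<2$. Inequality (\ref{harnack}) is global in space and has a singularity of order $r/2$. It covers all $r>1$ and variable, degenerate $a$.
\end{remark}

The theorem follows from a coupling. A process that starts slightly earlier can catch up with $X$ at an extra cost that does not depend on $X$. Fix $k:=\max(r+1,4K_1^2)$.

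\begin{lemma}\label{track}
Let $0\le t<T\le1$, $h:=T-t$, and $R:=h^{-1/2}$. Let $0<\delta\le h/k$, let $e\in\R^d$ with $|e|\le1/2$, and let $\theta\in\{0,1\}$ with $\theta\delta\le t$. For every $X\in\A_t$, there exists $Y\in\A_{t-\theta\delta}$ on the same probability space such that
\[
Y(t-\theta\delta)=X(t)+R\delta e,\qquad (Y,\beta_Y)=(X,\beta_X)\ \hbox{ on }[T,1],
\]
and
\begin{equation}\label{extra}
E[\ell_Y(t-\theta\delta,T)-\ell_X(t,T)|\F_t]\le C\delta\left\{R^r+\frac{1-\theta}{h}E[\ell_X(t,T)|\F_t]\right\}.
\end{equation}
When $\theta=0$, the filtration of $Y$ is that of $X$.
\end{lemma}

\begin{remark}
Forcing two diffusions to meet by an added drift is the method of \cite{ATW}. Couplings of diffusions with different speeds appear in \cite{Ku}. In Lemma \ref{track}, the cost saved by the slower clock absorbs every error term that involves $\beta_X$.
\end{remark}

\pf{Lemma \ref{track}}
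For $t\le s\le T$, set
\[
m(s):=\frac{T-s}h,\quad\rho:=\delta m^k,\quad\ve:=-\rho'=\frac{k\delta}{h}m^{k-1},\quad\tau(s):=s-\theta\rho(s).
\]
Then $\tau'=1+\theta\ve$, and
\begin{equation}\label{rho}
0\le\ve\le1,\qquad\int_t^T\ve\,ds=\delta,\qquad\rho\le R\rho=\frac{\ve\sqrt h\,m}k\le\frac\ve k.
\end{equation}
For $s<T$ and $|\zeta|<1$, define
\[
\Sigma(s,\zeta):=\frac{\sqrt{\tau'}\,\sigma(\tau,X(s)+R\rho\zeta)-\sigma(s,X(s))}{R\rho},\quad
\kappa:=\frac1{hm^2},\quad\chi(\zeta):=\frac1{1-|\zeta|^2}.
\]
By (A.0) and (\ref{rho}), $\Sigma$ is Lipschitz in $\zeta$ and $|\Sigma|^2\le C(\ve/(R\rho))^2\le C\kappa$. The equation
\[
d\zeta=-\kappa\chi(\zeta)^2\zeta\,ds+\Sigma(s,\zeta)dW,\qquad\zeta(t)=e,
\]
has a unique adapted solution on $[t,T)$ up to its exit time from the open unit ball.

We have $D\chi^{2r}=4r\chi^{2r+1}\zeta$, $|D^2\chi^{2r}|\le C\chi^{2r+2}$, and $|\zeta|^2=1-1/\chi$. The drift of $\chi(\zeta)^{2r}$ is therefore at most
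\[
\kappa(-4r\chi^{2r+3}+C\chi^{2r+2})\le\kappa(C_*-\chi^{2r})
\]
for a constant $C_*\ge(4/3)^{2r}$. So $\exp(\int_t^s\kappa)(\chi^{2r}-C_*)$ is a local supermartingale that starts from a nonpositive value. It is bounded below on compact subintervals of $[t,T)$. By stopping and Fatou's lemma, $\zeta$ does not leave the ball before $T$, and
\begin{equation}\label{lyap}
E[\chi(\zeta(s))^{2r}|\F_t]\le C_*,\quad t\le s<T.
\end{equation}

Put $Z:=X+R\rho\zeta$ on $[t,T)$. Since $\rho\kappa=\ve/(km)$,
\[
dZ=(\beta_X+\ve w)ds+\sqrt{\tau'}\,\sigma(\tau,Z)dW,\qquad w:=-R\left(1+\frac{\chi^2}{km}\right)\zeta.
\]
As $|w|\le2R\chi^2/m$ and $k\ge r+1$, (\ref{lyap}) yields
\begin{equation}\label{w}
E\left[\int_t^T\ve|w|^rds\Big|\F_t\right]\le CR^r\frac{k\delta}h\int_t^Tm^{k-1-r}ds\le C\delta R^r.
\end{equation}
Also $Z(s)\to X(T)$ as $s\uparrow T$. On $[T,1]$, set $Z:=X$, $\tau(s):=s$, and $\ve w:=0$.

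Define $Y(\tau(s)):=Z(s)$. At time $\tau(s)$, use the $\sigma$-field $\F_s$ and the Brownian motion $\int_t^s\sqrt{\tau'}dW$. Then $Y$ solves the controlled equation with drift $(\beta_X+\ve w)/\tau'$, and
\[
\ell_Y(t-\theta\delta,T)=\int_t^T\tilde L\,ds,\qquad\tilde L:=\tau'L\left(\tau,Z;\frac{\beta_X+\ve w}{\tau'}\right).
\]
By (\ref{rho}), $|\tau-s|+|Z-X|\le2\ve/k$.

Let $\theta=1$. From (\ref{H1}), (\ref{H2}), and $2K_1/k\le1/(2K_1)$,
\[
(1+\ve)H(\tau,Z;z)\ge H(s,X;z)+\ve\left(\frac{|z|^q}{2K_1}-2K_1\right).
\]
Consequently,
\[
\tilde L=\sup_z\{\langle\beta_X+\ve w,z\rangle-(1+\ve)H(\tau,Z;z)\}\le L(s,X;\beta_X)+C\ve(1+|w|^r).
\]
Let $\theta=0$. From (B.2), (\ref{Lu}), and Young's inequality,
\[
\tilde L\le L(s,X;\beta_X)+C\ve(1+|w|^r+L(s,X;\beta_X)).
\]
In both cases, (\ref{extra}) follows from (\ref{w}), $\ve\le k\delta/h$, and $R\ge1$. In particular, $Y$ has finite expected cost. $\Box$

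\pf{Theorem \ref{har}}
Put $R:=\max\{(1-t)^{-1/2},2|x-y|/(t-s)\}$ and $h:=R^{-2}\le1-t$. Divide the segment from $(s,y)$ to $(t,x)$ by equally spaced points $(t_j,x_j)$, $0\le j\le n$, with $\delta:=(t-s)/n\le h/k$. Then $|x_j-x_{j-1}|\le R\delta/2$.

Apply Lemma \ref{track} on $[t_j,t_j+h]$ with $\theta=1$. It turns each process from $(t_j,x_j)$ into a process from $(t_{j-1},x_{j-1})$ with the same terminal value. Hence
\[
\varphi(t_j,x_j;f)\le\varphi(t_{j-1},x_{j-1};f)+C\delta R^r.
\]
Iterating gives $\varphi(t,x;f)\le\varphi(s,y;f)+C(t-s)R^r$, which implies (\ref{harnack}). $\Box$

\section{SOTPs with a cost of power growth}

In this section, we construct a maximizer under (B.2) for every $r>1$. By Theorem \ref{non}, we cannot require it to come from a terminal function when $r>2$. We therefore extend ${\cal D}$ to functions on the open time interval.

For $Y\in\A_s$, the H\"older and Burkholder--Davis--Gundy inequalities give
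\begin{equation}\label{mom}
E\Big[\sup_{s\le t'\le t}|Y(t')-Y(s)|^r\Big|\F_s\Big]\le C(t-s)^{r-1}E[\ell_Y(s,t)|\F_s]+C(t-s)^{r/2}.
\end{equation}
The expectations in the following definition are thus well defined.

\begin{definition}[Extended dual problem]
Let $\Phi$ be the set of $\psi\in C((0,1)\times\R^d)$ such that $\psi/(1+|x|^r)$ is bounded on $I\times\R^d$ for every compact $I\subset(0,1)$, and
\begin{equation}\label{super}
E[\psi(t,Y(t))-\ell_Y(s,t)|\F_s]\le\psi(s,Y(s)),\quad0<s<t<1,\ Y\in\A_s.
\end{equation}
For $\psi\in\Phi$, set
\[
J(\psi):=\inf_{Y\in\A(P_0,P_1)}\ \lim_{s\downarrow0,\,t\uparrow1}\ \lim_{N\to\infty}E[\psi(t,Y(t))-\psi(s,Y(s));|Y(0)|\le N].
\]
\end{definition}

To see that the limits exist, let $Y\in\A_0$ and consider
\begin{equation}\label{defect}
E[\ell_Y(s,t)-\psi(t,Y(t))+\psi(s,Y(s));|Y(0)|\le N].
\end{equation}
By (\ref{super}), this is nonnegative and increases with $N$ and with the interval $[s,t]$. Call its supremum $G(\psi;Y)$. Then
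\begin{equation}\label{J}
J(\psi)=\inf_{Y\in\A(P_0,P_1)}\{E[\ell_Y]-G(\psi;Y)\}\le V(P_0,P_1).
\end{equation}

\begin{remark}\label{dpp}
For $f\in C_b^\infty(\R^d)$, the function $\varphi(\cdot,\cdot;f)$ satisfies (\ref{super}) for $0\le s<t\le1$. For the problem with drifts bounded by $n$, this is the dynamic programming principle (see \cite{Kr}, Chapter 3, and \cite{FS}, section IV.7). In general, replace $\beta_Y$ by $\beta_Y1_{\{|\beta_Y|\le n\}}$ and solve the equation again. As $n\to\infty$, the paths converge uniformly in probability and, by (B.2), the costs converge in $L^1$. So the value functions increase to $\varphi(\cdot,\cdot;f)$, and the inequality passes to the limit.

It follows that $\varphi(\cdot,\cdot;f)\in\Phi$ and $G(\varphi(\cdot,\cdot;f);Y)=E[\ell_Y]-{\cal D}(f)$ for $Y\in\A(P_0,P_1)$. Thus $J$ extends the functional in (\ref{dual}).
\end{remark}

We call $\varphi_n=\varphi(\cdot,\cdot;f_n)$ a normalized maximizing sequence if $f_n\in C_b^\infty(\R^d)$, ${\cal D}(f_n)\to V(P_0,P_1)$, and $\varphi_n(1/2,0)=0$. The last condition is met by adding a constant to $f_n$.

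\begin{theorem}[A maximizer on the open time interval]\label{strip}
Suppose that (B.2) holds and that $V(P_0,P_1)<\infty$. Then
\[
V(P_0,P_1)=\max_{\psi\in\Phi}J(\psi).
\]
Every normalized maximizing sequence has a subsequence that converges locally uniformly on $(0,1)\times\R^d$ to a maximizer $\varphi$. This $\varphi$ is a viscosity solution of (\ref{hjb}), is locally Lipschitz in $x$, and satisfies (\ref{harnack}) for $s>0$. For every minimizer $X$,
\begin{equation}\label{mart}
E[\varphi(t,X(t))-\ell_X(s,t)|\F_s]=\varphi(s,X(s)),\quad0<s<t<1.
\end{equation}
\end{theorem}

For regularity and uniqueness we add one more assumption.

\medskip
\noindent (B.3). $a$ is uniformly positive definite, and $u\mapsto L(t,x;u)$ is differentiable and strictly convex.

\begin{theorem}[Regularity and uniqueness]\label{reg}
Suppose that (B.2) and (B.3) hold and that $V(P_0,P_1)<\infty$.

\noindent (i) Up to an additive constant, exactly one maximizer $\varphi$ of $J$ is a classical solution of (\ref{hjb}) on $(0,1)\times\R^d$. If $\varphi(1/2,0)=0$, then every normalized maximizing sequence converges to $\varphi$ in $C^{1,2}_{loc}((0,1)\times\R^d)$.

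\noindent (ii) A process $Y\in\A_0$ with initial law $P_0$ has terminal law $P_1$ and is a minimizer if and only if
\begin{equation}\label{feed}
\beta_Y(t)=D_zH(t,Y(t);D_x\varphi(t,Y(t))),\quad dtdP\hbox{-a.e.}
\end{equation}
The minimizer is unique in law and is a Markov process.
\end{theorem}

We close with the proofs of these two theorems.

\pf{Theorem \ref{strip}}
Let $\{\varphi_n\}$ be a normalized maximizing sequence and let $X$ be a minimizer. By Remark \ref{dpp}, $G(\varphi_n;X)\to0$. Constants below do not depend on $n$.

{\it Step 1: local bounds.} Fix $0<s'<s<t<t'<1$, and choose $N$ so that $A:=\{|X(0)|\le N\}$ has positive probability. Since $L\ge0$,
\[
E[\varphi_n(s',X(s'))-\varphi_n(t',X(t'));A]\le G(\varphi_n;X)\le C.
\]
By Theorem \ref{har},
\begin{align*}
\varphi_n(s,0)&\le\varphi_n(s',X(s'))+C(1+|X(s')|^r),\\
\varphi_n(t',X(t'))&\le\varphi_n(t,0)+C(1+|X(t')|^r).
\end{align*}
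Integrate over $A$ and use (\ref{mom}). This gives $\varphi_n(s,0)-\varphi_n(t,0)\le C$. Theorem \ref{har} bounds the opposite difference. Hence $\{\varphi_n(t,0)\}_n$ is bounded for each $t\in(0,1)$.

For a compact interval $I\subset(0,1)$, apply (\ref{harnack}) once with a time before $I$ and once with a time after $I$. We obtain
\begin{equation}\label{growth}
|\varphi_n(t,x)|\le C_I(1+|x|^r),\quad t\in I,\ x\in\R^d.
\end{equation}

{\it Step 2: equicontinuity.} Let $t\in I$ and $0<\eta\le1$, and let $Y\in\A_t$ be $\eta$-optimal for $\varphi_n(t,x)$. By Remark \ref{dpp} on $[t+h,1]$,
\begin{equation}\label{near}
\varphi_n(t,x)-\eta\le E[\varphi_n(t+h,Y(t+h))-\ell_Y(t,t+h)].
\end{equation}
Use (\ref{growth}) on a slightly larger interval, together with (\ref{mom}). For small $h>0$,
\[
E[\ell_Y(t,t+h)]\le C(1+|x|^r)+Ch^{r-1}E[\ell_Y(t,t+h)],
\]
with $C$ independent of $h$. Fix $h$ with $Ch^{r-1}\le1/2$. Then $E[\ell_Y(t,t+h)]\le C(1+|x|^r)$.

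Apply Lemma \ref{track} to $Y$ with $\theta=0$ and $|e|=1/2$, and let $\eta\to0$. We get
\[
\varphi_n(t,x)-\varphi_n(t,y)\le C(1+|x|^r)|x-y|\quad\hbox{if }|x-y|\le\sqrt h/(2k).
\]
So $\varphi_n$ is locally Lipschitz in $x$, uniformly in $n$ and $t\in I$.

Now let $x$ stay in a bounded set. With (\ref{growth}), we have $|\varphi_n(t',y)-\varphi_n(t',x)|\le C(|y-x|+|y-x|^r)$ for all $y$ and all $t'\in I$. For $0<h'\le h$ with $t+h'\in I$, use (\ref{near}) with $h'$ in place of $h$, and (\ref{mom}):
\[
\varphi_n(t,x)-\varphi_n(t+h',x)\le C(h')^{\min(1/q,1/2)}.
\]
The opposite difference is at most $Ch'$ by (\ref{harnack}).

{\it Step 3: the limit.} By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $\varphi$. It inherits the bounds above, and it is a viscosity solution by stability. By (\ref{growth}), (\ref{mom}), and dominated convergence, we can pass to the limit in (\ref{super}) and in (\ref{defect}). Thus $\varphi\in\Phi$ and, for every $Y\in\A(P_0,P_1)$,
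\[
G(\varphi;Y)\le\lim_{n\to\infty}G(\varphi_n;Y)=E[\ell_Y]-V(P_0,P_1).
\]
With (\ref{J}), this gives $J(\varphi)=V(P_0,P_1)$. For a minimizer it gives $G(\varphi;X)=0$, which implies (\ref{mart}). $\Box$

\pf{Theorem \ref{reg}}
Let $\varphi$ be a limit obtained in Theorem \ref{strip}.

{\it Step 1: regularity.} On a compact cylinder, the $\varphi_n$ are uniformly bounded and uniformly Lipschitz in $x$. They remain viscosity solutions there if $H$ is modified for large $|z|$ so as to be bounded and Lipschitz. The matrix $a$ is Lipschitz and uniformly positive definite. The Dirichlet problem for the modified equation with boundary values $\varphi_n$ therefore has a classical solution (see \cite{LSU}, Chapter V), and this equals $\varphi_n$ by comparison.

The interior $W^{1,2}_p$ and Schauder estimates (see \cite{LSU}, Chapter IV) bound $\varphi_n$ in $C^{1+\alpha/2,2+\alpha}_{loc}$ for some $\alpha>0$. So the subsequence converges in $C^{1,2}_{loc}$, and $\varphi$ is classical.

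{\it Step 2: the drift.} Let $\Gamma(t,x;u,z):=L(t,x;u)-\langle u,z\rangle+H(t,x;z)\ge0$. By (B.3), $D_zH$ exists and is continuous, and
\[
\Gamma=0\iff u=D_zH(t,x;z)\iff z=D_uL(t,x;u).
\]
Let $\psi\in\Phi$ be a classical solution and let $Y\in\A_0$. Apply It\^o's formula up to the exit time from a ball, and let the radius tend to infinity, using (\ref{mom}) and monotone convergence. We get
\begin{equation}\label{gap}
G(\psi;Y)=E\left[\int_0^1\Gamma(t,Y(t);\beta_Y(t),D_x\psi(t,Y(t)))dt\right].
\end{equation}
Every minimizer has $G(\varphi;\cdot)=0$, and hence satisfies (\ref{feed}). Write $b(t,x):=D_zH(t,x;D_x\varphi(t,x))$.

{\it Step 3: a bound near $t=0$.} Let $Y\in\A_0$ satisfy (\ref{feed}). By (\ref{gap}), it satisfies (\ref{mart}). Fix $T<1$ and $h:=(1-T)/2$. For $0<t\le T$, apply Lemma \ref{track} to $Y$ on $[t,t+h]$ with $\theta=0$. Use (\ref{super}) for the new process and (\ref{mart}) for $Y$:
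\[
\varphi(t,Y(t))-\varphi(t,Y(t)+R\delta e)\le C_T\delta(1+E[\ell_Y|\F_t]).
\]
Let $\delta\to0$ along a sequence, with $\pm2e$ running through the coordinate vectors. Then
\[
|D_x\varphi(t,Y(t))|\le C_T(1+E[\ell_Y|\F_t]).
\]
By Doob's inequality, the right side is a.s. bounded over rational $t$. The left side is continuous on $(0,T]$. Therefore $\sup_{0<t\le T}|b(t,Y(t))|<\infty$ a.s.

{\it Step 4: uniqueness in law.} Let $\tau_n$ be the minimum of $T$ and the first time at which $\int_0^t|b(s,Y(s))|^2ds$ reaches $n$. By Step 3, $P(\tau_n=T)\to1$. Girsanov's theorem gives an equivalent measure $P'$, with the same initial law, under which $Y$ solves $dY=\sigma(t,Y)dW'$ up to $\tau_n$. This equation has pathwise uniqueness. Moreover,
\[
\frac{dP}{dP'}=\exp\left(\int_0^{\tau_n}\langle a^{-1}b,dY\rangle-\frac12\int_0^{\tau_n}\langle a^{-1}b,b\rangle dt\right)
\]
is a functional of the stopped path. So the law of $Y(\cdot\wedge\tau_n)$ is determined by $b$ and the law of $Y(0)$. Let $n\to\infty$ and $T\uparrow1$.

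Thus every $Y\in\A_0$ with initial law $P_0$ that satisfies (\ref{feed}) has the law of a given minimizer $X$. In particular, it has the same terminal law and the same cost. The same Girsanov argument applies from any point $(s,x)$ with $0<s<1$, where Step 3 is unnecessary because $b$ is continuous. Hence the conditional law of $X|_{[s,1]}$ given $\F_s$ depends only on $X(s)$. This proves (ii).

{\it Step 5: uniqueness of $\varphi$.} Let $0<s<t<1$. Given $\F_s$, the law of $X$ on $[s,t]$, stopped on leaving a ball, is equivalent to that of the driftless diffusion stopped in the same way. The driftless diffusion has a positive transition density. Taking large balls, we see that the law of $X(t)$ has full support.

Let $\psi$ be any classical solution that maximizes $J$. By (\ref{J}), $G(\psi;X)=0$. By (\ref{gap}),
\[
D_x\psi(t,X(t))=D_uL(t,X(t);\beta_X(t))=D_x\varphi(t,X(t)),\quad dtdP\hbox{-a.e.}
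\]
Continuity and full support give $D_x\psi=D_x\varphi$ everywhere. Then (\ref{hjb}) gives $\partial_t\psi=\partial_t\varphi$, so $\psi-\varphi$ is constant. All subsequential limits of normalized maximizing sequences therefore coincide, and (i) follows. $\Box$

\end{document}
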